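\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\hW}{\widehat{W}}
\newcommand{\hl}{\widehat{\lambda}}

\title{Two Noise Thresholds for the Local Curved Mesh\\ Approximation of 1-Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local curved mesh method of Peoples and Harlim estimates the Bochner and Hodge Laplacians from a point cloud. In their experiments, moderate noise stops the eigenvalues from converging, yet the eigenvector fields still converge. We explain this by identifying the operator that the method computes from about $N$ random points on a surface, with normal noise of size $\sigma$ and $k$ nearest neighbors. It is the intended Laplacian plus a scalar potential. For sampling density $f$, the potential is asymptotic to $\frac{144\pi^2}{25}(\sigma Nf/k)^2$ in the Bochner case and to twice this in the Hodge case. The eigenvalues therefore lose consistency at $\sigma\asymp k/N$. Under uniform sampling the potential is constant, and we prove that eigenvector fields and spectral gaps remain consistent up to $\sigma=N^{-3/4-\varepsilon}$, while the eigenvalues diverge. The exponent $3/4$ is sharp: just above it, the first eigenvector field concentrates at a random point. Finally, we give a correction of the diagonal blocks that removes the potential without knowledge of $\sigma$ or $f$.
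\end{abstract}

\section{Introduction}

Eigenvector fields of the Bochner and Hodge Laplacians provide natural bases for tangential data on a manifold. When the manifold is known only through samples, they are usually estimated with kernel methods, such as Vector Diffusion Maps \cite{SW12,SW17} or the empirical Hodge Laplacians of \cite{Le}. The effect of noise on kernel methods has received some attention. El Karoui and Wu \cite{EW} showed how to make graph connection Laplacians robust to additive noise. More recently, Ageev and Aizenbud \cite{AA} proved spectral convergence of the scalar graph Laplacian when the noise is small relative to the kernel bandwidth.

A second family of estimators imitates finite elements. Lai, Liang and Zhao \cite{LLZ} triangulate a neighborhood of each point in its estimated tangent plane and compute one row of the stiffness matrix from that mesh. Peoples and Harlim \cite{PH} extend this to vector fields by curving each local mesh with the Generalized Moving Least-Squares (GMLS) charts of \cite{LZ}. Their analysis gives an eigenvalue error of order $N^{-1/2}$, up to logarithms. It assumes noise-free quasi-uniform data, exact tangent planes and a gap condition on the matrix pencil. Surface finite elements for vector fields are known to be sensitive to errors in the normal \cite{HLL}, but that theory concerns a single approximate surface, whereas here every row uses a different one.

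Noise is examined experimentally in \cite[Section 5.3]{PH}, on a uniformly sampled sphere. At noise level $0.1\%$, both eigenvalues and eigenvector fields converge. At $10\%$, neither does. At $1\%$, the eigenvector fields converge and the eigenvalues do not. The middle case is surprising, because the eigenvalues of a symmetric problem are normally more stable than its eigenvectors. It suggests that the method is accurately computing some other operator, and we ask which one. We know of no earlier analysis of this question.

We show that noise of standard deviation $\sigma$ adds the scalar potential
\begin{equation}\label{V}
V_N(x)=(1+\theta+o(1))\,\frac{144}{25}\,\frac{\sigma^2}{r(x)^4},\qquad r(x)=\Big(\frac{k}{\pi Nf(x)}\Big)^{1/2}.
\end{equation}
Here $r$ is the radius of a $k$-nearest neighborhood, $\theta=0$ for the Bochner Laplacian and $\theta=1$ for the Hodge Laplacian. For uniform sampling, this leads to three regimes that correspond to the three observed outcomes:
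\begin{center}
\begin{tabular}{lll}
\hline
noise level & eigenvalues & eigenvector fields\\
\hline
$\sigma\ll k/N$ & converge & converge\\
$k/N\lesssim\sigma\le N^{-3/4-\varepsilon}$ & all shifted by $V_N$ & converge\\
$N^{-3/4+\varepsilon}\le\sigma\le N^{-5/8-\varepsilon}$ & diverge & the first one localizes\\
\hline
\end{tabular}
\end{center}
The middle regime is special to uniform sampling. For any other density, the eigenvector fields fail together with the eigenvalues.

The constants in \eqref{V} have a simple interpretation. The GMLS weights of \cite{LZ,PH} give the base point as much weight as all its neighbors together. If that point is displaced by $\sigma\xi$ from a flat surface, its chart bends into a cap with principal curvatures of size $\frac{12}{5}\sigma|\xi|/r^2$. On a sphere of radius $1/c$, the tangential part of a constant vector has Bochner eigenvalue $c^2$ and Hodge eigenvalue $2c^2$. These errors have the same sign at every point, so they do not average out. Their fluctuations do average out, provided that $\sigma^2N^{3/2}$ is small.

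Several tools are borrowed. Our averaging lemma is a multiscale Poincar\'e argument of the kind used in stochastic homogenization \cite{AKM}; see \cite{AV} for homogenization of spectra on Poisson clouds. The localization proof combines the IMS formula \cite{CFKS} with Chatterjee's coupling method for fluctuation lower bounds \cite{Ch}. The correction combines the diagonal adjustment of \cite{LLZ} with the transport maps of \cite{SW12}.

Section~\ref{sec:method} fixes the sampling model and recalls the algorithm. Section~\ref{sec:expansion} extracts the potential from the stiffness matrix. Section~\ref{sec:spectral} proves the convergence theorems and analyzes the correction, and Section~\ref{sec:loc} proves that the exponent $3/4$ is sharp. Appendix~\ref{app:charts} contains the chart computations, and Appendix~\ref{app:lemmas} proves the remaining lemmas.

\section{The Local Curved Mesh Method on Noisy Data}\label{sec:method}

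This section describes the data and the discrete eigenvalue problem. It then introduces a global mesh, which is used only in the proofs.

\subsection{Sampling model}

Let $M\subset\BR^3$ be a smooth closed connected surface with unit normal $\nu$, shape operator $H$ and Gauss curvature $\kappa=\det H$. For $\theta\in\{0,1\}$, let $\Delta$ be the operator on tangent vector fields with quadratic form
\[
\fa(\Phi)=\int_M|\nabla\Phi|^2+\theta\kappa|\Phi|^2 .
\]
This is the Bochner Laplacian for $\theta=0$ and the Hodge Laplacian for $\theta=1$. Its eigenvalues are $0\le\lambda_1\le\lambda_2\le\cdots$.

Let $f$ be a smooth positive probability density on $M$, and let $\cP$ be a Poisson process of intensity $Nf$. Set $h=N^{-1/2}$ and $q=h/\log N$. The latent sample $X=\{x_i\}$ consists of the points of $\cP$ that have no other point of $\cP$ within distance $q$. This removal of near-duplicates affects an expected fraction $O(\log^{-2}N)$ of the points, and it takes the place of the quasi-uniformity hypothesis of \cite{PH}. We observe
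\[
\tilde x_i=x_i+\sigma\xi_i\,\nu(x_i).
\]
The marks $\xi_i$ are i.i.d., independent of $\cP$, bounded and symmetric, with variance one. We assume that $|\xi_i|$ is not almost surely constant. The uniform noise of \cite{PH} is an example. Throughout,
\[
(\log N)^2\le k\le(\log N)^{C_0},\qquad 0\le\sigma\le N^{-5/8},
\]
with $C_0$ fixed. With $r$ as in \eqref{V}, we use the abbreviations
\[
R=30\max r,\quad \omega=(\log N)^{-1/10},\quad \delta=h+\frac{\sigma}{h},\quad \beta=\frac{\delta^2}{h},\quad \cE=\delta^2h+\delta^4=h^2(\beta+\beta^2).
\]
Thus $\delta$ is the size of the local slopes, and $\beta\asymp N^{-1/2}+\sigma^2N^{3/2}$ will be the convergence rate. We write $A=\tO(B)$ if $|A|\le C(\log N)^CB$ with $C$ independent of $N$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-C})$ for every $C$.

For $x\in M$, let $Y_x\subset T_xM$ be the orthogonal projection of the points of $X$ within distance $20r(x)$ of $x$, with $x$ as origin. We call $x$ \emph{good} if every square of side $\omega r$ in the disc of radius $10r$ contains $(1\pm\omega)\omega^2k/\pi$ points of $Y_x$.

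\begin{lem}\label{good}
W.o.p.\ every $x\in M$ is good. This remains true if one point is added to $\cP$.
\end{lem}

The proof is in Appendix~\ref{app:lemmas}. At a good point, tiling by these squares gives three facts:
\begin{itemize}
\item Delaunay circles near the origin have radius at most $\omega r$.
\item The $k$ nearest neighbors of any $y=O(\omega r)$ lie in the disc of radius $(1+C\omega)r$ and include all points in the disc of radius $(1-C\omega)r$.
\item After scaling by $1/r$, their moments of order at most four are within $O(\omega)$ of those of the unit disc. In particular, all least-squares problems below are well conditioned.
\end{itemize}
Noise and projection change local squared distances by $\tO(\delta^2h^2)$, so the last two facts also apply to neighborhoods selected from the observed points.

\subsection{The discrete eigenvalue problem}

We recall the construction of \cite{PH}. Let $K(i)$ index the $k$ observed points nearest to $\tilde x_i$, including $\tilde x_i$. Principal component analysis of these points, centered at their mean, gives a plane $\widehat T_i$. Let $(v_j,\zeta_j)\in\BR^2\times\BR$ be the tangential and normal coordinates of $\tilde x_j-\tilde x_i$ relative to this plane. The chart at $i$ is the graph $\alpha_i(v)=(v,p_i(v))$ of the quadratic polynomial that minimizes
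\begin{equation}\label{gmls}
(p(v_i)-\zeta_i)^2+\frac1k\sum_{j\in K(i)\setminus\{i\}}(p(v_j)-\zeta_j)^2 .
\end{equation}
The \emph{first ring} consists of the Delaunay triangles of $\{v_j\}$ with vertex $v_i=0$. We denote the hat functions on it by $e_j$.

The unknowns are vectors $\hW_j\in\widehat T_j$. In chart $i$, the vector $\hW_j$ is represented by the least-squares solution $u_j\in\BR^2$ of $D\alpha_i(v_j)u_j=\hW_j$, as in \cite[Remark 3 and Section 4.3]{PH}. The block $\mathbf S_{ij}(\hW_i,\hW_j)$ is the integral over the curved first ring of
\begin{equation}\label{integrand}
\la A_i,A_j\ra+\theta\big(\operatorname{tr}A_i\operatorname{tr}A_j-\operatorname{tr}(A_iA_j)\big),
\end{equation}
where $A_j$ is the covariant derivative of the field with chart components $e_ju_j$. For $\theta=1$, this is the sum of the products of the divergences and of the curls. The mass blocks are integrals of inner products of the fields themselves. All integrals use the vertex quadrature rule, so the mass matrix is block diagonal.

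Set $a_i=\sum_j\mathbf S_{ij}(\hW_i,\hW_j)$ and $a=\sum_ia_i$, and let $b$ be the mass form. The eigenvalues $\hl_1\le\hl_2\le\cdots$ of $a$ relative to $b$ are those of the symmetrized pencil in \cite{PH}. We do not assume that the first rings of different points fit together.

For the analysis, we parameterize $\hW_j$ by its orthogonal projection $W_j\in T_{x_j}M$, and write $a(W)$ and $b(W)=\sum_i\la B_iW_i,W_i\ra$.

\subsection{A reference mesh}

The restricted Delaunay triangles of $X$ are those whose vertices lie on the boundary of an open ball that is centered on $M$ and contains no point of $X$. For a sufficiently dense generic sample, they form a polyhedral surface which the nearest-point map sends homeomorphically onto $M$ \cite{ACDL}, \cite[Chapter 13]{CDS}.

Suppose that all points are good. Then the edges have length at least $q$ and the circumradii are $\tO(h)$. Hence the shape-regularity constant is $\tO(1)$, and the nearest-point map distorts the metric by a factor $1+\tO(h^2)$. Let $c_{ij}=c_{ji}$ be the cotangent weights of this mesh.

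Let $W_h:M\to\BR^3$ be the lifted piecewise linear interpolant of the $W_j$, and let $\cI W\in H^1(TM)$ be its tangential part. Put $\|W\|_0=\|\cI W\|_{L^2}$ and $\|W\|_1=\|\cI W\|_{H^1}$. On a triangle with vertex $i$ and hat functions $e_j$, the normal part is
\[
\la\nu,W_h\ra=\sum_je_j\la\nu-\nu(x_j),W_j-W_i\ra+\Big\la\nu-\sum_je_j\nu(x_j),W_i\Big\ra .
\]
Its $L^2$ and $H^1$ norms are therefore $\tO(h)$ times the respective norms of $W_h$. Scaling on each triangle gives
\begin{equation}\label{norms}
h^2\sum_i|W_i|^2=\tO(\|W\|_0^2),\quad \|W\|_0^2=\tO\Big(h^2\sum_i|W_i|^2\Big),\quad \sum_{|x_i-x_j|\le R}|W_i-W_j|^2=\tO(\|W\|_1^2).
\end{equation}
The cotangent formula computes the componentwise Dirichlet energy of $W_h$ on the polyhedron. For tangent fields, the componentwise derivative satisfies $|D\Phi|^2=|\nabla\Phi|^2+|H\Phi|^2$. Thus
\begin{equation}\label{ref}
\sum_{i,j}c_{ij}\la W_i,W_i-W_j\ra=\int_M|\nabla\cI W|^2+|H\,\cI W|^2+\tO(h)\|W\|_1^2 .
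\end{equation}

\section{Operator Expansion in Weak Form}\label{sec:expansion}

We split each row of the stiffness matrix into the corresponding row of \eqref{ref}, a zeroth-order term and a remainder. We then compute the zeroth-order term and average it over the sample.

\subsection{Decomposition of a row}

Fix a good node $x_i$, and use coordinates in which $T_{x_i}M$ is horizontal and $\nu(x_i)$ points upward. Let $y_j$ and $w_j$ be the horizontal parts of $x_j-x_i$ and $W_j$. Choose the sign of $H=H(x_i)$ so that $M$ is the graph of $\frac12\la Hy,y\ra+O(|y|^3)$. We identify $\widehat T_i$ with the horizontal plane by the smallest rotation.

Let $\varphi$ be the quadratic fitted to the data $(y_m,\xi_m)_{m\in K(i)}$ with the weights of \eqref{gmls}, and let $F$ be its Hessian. For a vertex $j$ of the first ring, including $j=i$, let $t_j\in\BR^2$ be the slope of the ordinary least-squares affine fit to
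\[
\Big(y_m,\ \tfrac12\la H(y_m-y_j),y_m-y_j\ra+\sigma\xi_m\Big)_{m\in K(j)} .
\]
This is the leading error of the plane $\widehat T_j$. Both $t_j$ and $\sigma\nabla\varphi$ are $\tO(\delta)$. Given a unit vector $w\in\BR^2$, write
\[
s_j=\la Hy_j,w\ra,\qquad \bar t_j=\la t_j,w\ra,\qquad \gamma_j=\la\nabla\varphi(y_j),w\ra .
\]
The following expansions are derived in Appendix~\ref{app:charts}.

\begin{lem}\label{charts}
We have $v_j=y_j+\tO(\delta^2h)$ for $j\in K(i)$, and for $|y|\le 2r$,
\begin{equation}\label{gradp}
\nabla p_i(y)=Hy-t_i+\sigma\nabla\varphi(y)+\tO(h^2+\delta^3).
\end{equation}
If $j$ is a vertex of the first ring and $w_j=w$, then
\begin{align}
\hW_j&=\big(w-\bar t_jHy_j+\tO(\cE),\ \ s_j+\bar t_j+\tO(h^2+\delta^3)\big),\label{What}\\
u_j&=w-\bar t_jHy_j+\big(s_j+\bar t_j-\tfrac12\bar t_i\big)t_i+(\bar t_j-\sigma\gamma_j)\big(Hy_j-t_i+\sigma\nabla\varphi(y_j)\big)+\tO(\cE).\label{uj}
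\end{align}
In particular, $u_j=w+\tO(\delta^2)$.
\end{lem}

The first ring need not agree with the reference mesh. The next lemma, proved in Appendix~\ref{app:lemmas}, shows that this hardly affects the cotangent weights. The \emph{power} of $y$ with respect to a circle of center $o$ through the origin is $|y|^2-2\la o,y\ra$.

\begin{lem}\label{fan}
Let $Y\subset\BR^2$ be a finite $q$-separated set containing $0$. Consider a fan of triangles that surrounds $0$ once, with vertices in $Y$ and circumradii at most $\varrho$. Suppose that every point of $Y$ has power at least $-\eta$ with respect to each circumcircle, where $0\le\eta<q^2/2$. Then the cotangent weight of each edge at $0$ differs from its Delaunay weight by at most $C\varrho^2\eta/q^4$. Absent edges are given weight zero.
\end{lem}

Define the \emph{row potential} to be the symmetric map $U_i$ of $T_{x_i}M$ such that $\la U_iw,w\ra$ is the value of $a_i$ when $w_j=w$ for all $j$. Let $\widehat m_i$ be one third of the area of the planar first ring. Both $\widehat m_i/h^2$ and its reciprocal are $\tO(1)$.

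\begin{lem}\label{row}
At a good node, $\mathbf S_{ij}=\tO(1)$, $U_i=\tO(\delta^2)$ and $B_i=\widehat m_i(I+\tO(\delta^2))$. If all points are good, then
\[
a_i(W)=\sum_jc_{ij}\la W_i,W_i-W_j\ra+\la U_iW_i,W_i\ra+\mathcal R_i(W),
\]
where $|\mathcal R_i(W)|\le\tO(\delta^2)|W_i|\sum_{|x_j-x_i|\le R}|W_j-W_i|$.
\end{lem}

\begin{proof}
The chart metric is $I+\nabla p_i\nabla p_i^\top=I+\tO(\delta^2)$. With $\widehat H=\nabla^2p_i=\tO(\delta/h)$, the covariant derivative of a field with components $u$ is
\begin{equation}\label{cov}
Du+\frac{\nabla p_i\,(\widehat Hu)^\top}{1+|\nabla p_i|^2}=Du+\tO(\delta^2/h)|u| .
\end{equation}
Up to $\tO(\delta^2)|w_i||w_j|$, the block $\mathbf S_{ij}$ is therefore the Euclidean integral of \eqref{integrand} with $A_j=w_j\nabla e_j^\top$. Since $e_i$ vanishes on the boundary of the ring,
\begin{equation}\label{null}
\int\partial_1e_i\,\partial_2e_j-\partial_2e_i\,\partial_1e_j=0,
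\end{equation}
so the term multiplied by $\theta$ integrates to zero. With $\widehat L_{ij}=\int\nabla e_i\cdot\nabla e_j$, we obtain
\begin{equation}\label{entries}
\mathbf S_{ij}(\hW_i,\hW_j)=\widehat L_{ij}\la w_i,w_j\ra+\tO(\delta^2)|w_i||w_j| .
\end{equation}
Since $\sum_j\widehat L_{ij}=0$, this gives $U_i=\tO(\delta^2)$. The formula for $B_i$ follows directly from the quadrature rule.

Now place the vertices of the reference star of $x_i$ at the points $v_j$. Squared distances change by $\tO(\delta^2h^2)$, including distances to the projected centers of the empty balls. The resulting fan has weights $c_{ij}+\tO(\delta^2)$ and satisfies Lemma~\ref{fan} with $\eta=\tO(\delta^2h^2)$. Hence $\widehat L_{ij}=-c_{ij}+\tO(\delta^2)$ for $j\ne i$. To finish, write $w_j=w_i+(w_j-w_i)$ in $a_i$, and use $\la w_i,w_j\ra=\la W_i,W_j\ra$ and $|w_j-w_i|\le|W_j-W_i|$.
\end{proof}

\subsection{The row potential}

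Call a good node \emph{degenerate} if the points of $Y_{x_i}$ within distance $5r$ of the origin contain a near tie. By this we mean that one of the following is at most $\delta^2h^2(\log N)^{C_1}$ in absolute value:
\begin{itemize}
\item the difference of the squared distances from one point to two others;
\item the power of a point with respect to a circle of radius at most $r$ through the origin and two other points.
\end{itemize}
Let $d_i$ be the indicator of this event. For $C_1$ large and $d_i=0$, the first ring and the sets $K(j)$ of its vertices coincide with those of the planar set $Y_{x_i}$, whatever the marks are.

From now on, $\varphi$ and $t_j$ are computed with the neighborhoods of $Y_{x_i}$. Likewise, $L_{ij}=\int\nabla e_i\cdot\nabla e_j$ and $m_i=\int e_i$ refer to its Delaunay star. Then $B_i=m_iI+\tO(h^2)(\delta^2+d_i)$.

\begin{lem}\label{potential}
At a good node, for every unit vector $w$,
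\[
\la U_iw,w\ra=\sigma\sum_jL_{ij}\gamma_j(\bar t_j-s_j-\sigma\gamma_j)-m_i|(H+\sigma F)w|^2+\theta m_i\det(H+\sigma F)+\tO(\cE+\delta^2d_i).
\]
\end{lem}

\begin{proof}
All terms are $\tO(\delta^2)$, so we may assume $d_i=0$. By \eqref{uj} and \eqref{cov}, the covariant derivative of $\sum_je_ju_j$ is $A+\tO(\delta^4/h)$, where
\[
A=\sum_j(u_j-w)\nabla e_j^\top+\nabla p_i\,(\widehat Hw)^\top=\tO(\delta^2/h).
\]
Up to $\tO(\delta^4)$, the row is the Euclidean integral of \eqref{integrand} for the pair $w\nabla e_i^\top$ and $A$. Indeed, this integrand is piecewise affine, so the quadrature is exact.

By \eqref{null}, the first part of $A$ contributes $\sum_j\widehat L_{ij}\la w,u_j-w\ra$. For the second part, integration by parts gives $\int\nabla p_i\nabla e_i^\top=-\widehat m_i\widehat H$. Its contribution is therefore
\[
-\widehat m_i|\widehat Hw|^2+\theta\widehat m_i\big(\la\widehat Hw,w\ra\operatorname{tr}\widehat H-|\widehat Hw|^2\big)=-\widehat m_i|\widehat Hw|^2+\theta\widehat m_i\det\widehat H,
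\]
by the Cayley--Hamilton theorem. The error in \eqref{gradp} is affine in $y$, so $\widehat H=H+\sigma F+\tO(h+\delta^3/h)$. We may thus replace $\widehat L_{ij},\widehat m_i,\widehat H$ by $L_{ij},m_i,H+\sigma F$ at cost $\tO(\cE)$. Finally, expanding \eqref{uj} gives
\[
\la w,u_j-w\ra=\sigma\gamma_j(\bar t_j-s_j-\sigma\gamma_j)+\big(s_j+\sigma\gamma_j-\tfrac12\bar t_i\big)\bar t_i+\tO(\cE).
\]
The second term is affine in $y_j$, and $\sum_jL_{ij}$ annihilates affine functions.
\end{proof}

When $\sigma=0$, the errors $t_j$ of the tangent planes drop out. In general, let $\tau_j$ be the $w$-component of the ordinary least-squares slope of the marks over $K(j)$, so that $\bar t_j-\sigma\tau_j$ does not depend on the marks. Define the symmetric matrix $G_i=\tO(h^{-2})$ by
\begin{equation}\label{G}
\la G_iw,w\ra=\BE_\xi\Big[\sum_jL_{ij}\gamma_j(\tau_j-\gamma_j)-m_i|Fw|^2+\theta m_i\det F\Big],
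\end{equation}
where $\BE_\xi$ averages over the marks. Terms linear in the marks have mean zero, so
\begin{equation}\label{meanU}
\BE_\xi U_i=m_i(\theta\kappa I-H^2)+\sigma^2G_i+\tO(\cE+\delta^2d_i).
\end{equation}

\subsection{Averaging over the sample}

A \emph{score of size $z$} assigns to each $x_i\in X$ a symmetric map $Z_i$ of $T_{x_i}M$ of norm at most $z$, determined by $x_i$ and the marked process within distance $R$. Scores are set to zero at points that are removed or not good. Examples are $U_i$, $B_i$, $G_i$, $m_i$ and $d_i$. The \emph{density} $[Z](x)$ is $Nf(x)$ times the expected score of $x$ in the marked process $\cP\cup\{x\}$. By the Mecke formula \cite{LP}, the random measure $\sum_iZ_i\delta_{x_i}$ has mean $[Z]\,d\mathrm{Vol}$.

\begin{lem}\label{density}
There is a deterministic function $V_N$, depending on $x$ only through $f(x)$ and satisfying \eqref{V} uniformly in $x$, such that
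\[
[\sigma^2G]=V_NI+\tO(\beta),\qquad [m]=1+\tO(h),\qquad h^2[d]=\tO(\delta^2).
\]
\end{lem}

\begin{proof}
A near tie confines one Poisson point to a region of area $\tO(\delta^2h^2)$ determined by at most three others. The Mecke formula gives the last estimate.

Fix $x$ and put $\rho=Nf(x)$. Near $x$, the projection of $\cP$ has intensity $\rho(1+\tO(h))$. Outside an event of probability $\tO(h)$, we can therefore couple $Y_x$ in the disc of radius $10r$ with a homogeneous planar Poisson process of intensity $\rho$, with a point added at $0$ and the same removal rule. In this planar model, let $\BE^0$ denote expectation restricted to the event that $0$ is retained and good. By rotation invariance, $\rho\sigma^2\BE^0G$ is a multiple of the identity. We define $V_N(x)$ to be this multiple, which proves the first estimate.

Let $\mathcal V$ be the Voronoi cell of $0$, with radius $D$ and edge lengths $\ell_j$. Then $c_j:=-L_{0j}=\ell_j/|y_j|\ge0$ for $j\neq0$, and $\sum_jc_j|y_j|^2=4|\mathcal V|$. Disjoint discs of radius $h$ independently have a fixed positive chance of containing exactly one Poisson point, located within $h/2$ of the center. Hence $D/h$ has Gaussian tails, also when a second point is added. In particular, the restriction to good configurations is negligible in the following expectations. The hat functions form a partition of unity and the cells tile the plane, so stationarity and isotropy give
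\begin{equation}\label{palm}
\rho\,\BE^0m=1+O(h),\qquad \rho\,\BE^0\sum_jc_jy_jy_j^\top=2I+O(h).
\end{equation}
This proves the second estimate. Moreover, $c_j\le2D/|y_j|$ and $|y_j|\le2D$, so the Mecke formula gives $\BE^0\sum_jc_j=O(1)$.

It remains to prove \eqref{V}. Write $\varphi(y)=\sum_m\xi_m\varphi_m(y/r)$. For $m\ne0$, the coefficients of $\varphi_m$ are $O(1/k)$. Up to $O(\omega)$, the polynomial $\varphi_0$ minimizes $(p(0)-1)^2$ plus the mean of $p^2$ over the unit disc. The minimizer is radial, say $p=A+B|y|^2$. Minimizing $(A-1)^2+A^2+AB+B^2/3$ gives $A=4/5$ and $B=-6/5$. Therefore
\[
\BE_\xi\,F\otimes F=\frac{144}{25r^4}\big(I\otimes I+O(\omega)\big).
\]
Since $\gamma_j=\gamma_0+\la Fw,y_j\ra$, we have $-\sum_jL_{0j}\gamma_j^2=\sum_jc_j\la Fw,y_j\ra^2$. By \eqref{palm}, the three terms of \eqref{G} that do not involve $\tau_j$ contribute
\[
(2-1+\theta+O(\omega))\,\frac{144}{25r^4}
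\]
to $\rho\,\BE^0\la Gw,w\ra$.

The remaining term is $\sum_jL_{0j}\gamma_j\tau_j=-\sum_jc_j\gamma_j(\tau_j-\tau_0)$, because $\sum_jL_{0j}\gamma_j=0$. The coefficient of $\xi_m$ in $\tau_j$ is
\[
\frac{4}{kr^2}\big(\la y_m,w\ra+O(\omega r)\big)\mathbf 1_{m\in K(j)},
\]
and $K(j)$ and $K(0)$ differ in $O(\omega k)$ points. Thus in $\tau_j-\tau_0$ the coefficient of $\xi_0$ is $O(\omega/(kr))$, and the absolute values of all coefficients sum to $O(\omega/r)$. In $\gamma_j$, the coefficient of $\xi_0$ is $O(1/r)$ and the others are $O(1/(kr))$. Hence $\BE_\xi\gamma_j(\tau_j-\tau_0)=O(\omega/(kr^2))$. Since $\rho=k/(\pi r^2)$, this term contributes $O(\omega/r^4)$.
\end{proof}

The next lemma, proved in Appendix~\ref{app:lemmas}, replaces a score by its density for all discrete fields at once.

\begin{lem}\label{average}
For a score of size $z$, w.o.p.\ every $W$ satisfies
\[
\sum_i\la Z_iW_i,W_i\ra=\int_M\la[Z]\,\cI W,\cI W\ra+\tO(z/h)\|W\|_0\|W\|_1 .
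\]
\end{lem}

\begin{prop}\label{forms}
W.o.p.\ every $W$ satisfies
\begin{align}
a(W)&=\fa(\cI W)+\int_MV_N|\cI W|^2+\tO\big(\beta\|W\|_0\|W\|_1+\beta^2\|W\|_0^2+h\|W\|_1^2\big),\label{aform}\\
b(W)&=\|W\|_0^2+\tO\big(h\|W\|_0\|W\|_1+\delta^2\|W\|_0^2\big).\label{bform}
\end{align}
If $f$ is constant, then $a(W)-V_Nb(W)$ equals $\fa(\cI W)$ up to the error in \eqref{aform}.
\end{prop}

\begin{proof}
Sum Lemma~\ref{row} over $i$. By \eqref{norms}, the remainders total $\tO(\beta)\|W\|_0\|W\|_1$. By \eqref{meanU} and Lemma~\ref{density},
\[
[U]=(\theta\kappa+V_N)I-H^2+\tO(\beta+\beta^2).
\]
Apply Lemma~\ref{average} with $z=\tO(\delta^2)$ and add \eqref{ref}. The terms involving $H^2$ cancel, which gives \eqref{aform}. Similarly, $B$ has size $\tO(h^2)$ and density $I+\tO(h+\delta^2)$, which gives \eqref{bform}. The last assertion follows from $V_N=O(\beta/h)$.
\end{proof}

\section{Convergence of Eigenvalues and Eigenvector Fields}\label{sec:spectral}

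In this section we fix $\varepsilon>0$ and assume $\sigma\le N^{-3/4-\varepsilon}$. Then $\beta$ tends to zero at a polynomial rate, and both errors in Proposition~\ref{forms} are $\tO(\beta)\|W\|_1^2$. The index $\ell$ is fixed, and $W^{(\ell)}$ denotes any $\ell$th discrete eigenvector with $b(W^{(\ell)})=1$.

\subsection{Variational comparison}

\begin{lem}\label{compare}
Let $V\ge0$ be a fixed smooth function, and suppose that all points are good. Suppose that a quadratic form $A$ satisfies
\[
\Big|A(W)-\fa(\cI W)-\int_MV|\cI W|^2\Big|+\big|b(W)-\|W\|_0^2\big|\le\eta\|W\|_1^2
\]
for all $W$, where $\eta\to0$. Then the $\ell$th eigenvalue of $A$ relative to $b$ is within $O(\eta)+\tO(h)$ of that of $\Delta+V$. The same bound holds for the $H^1$ distance from $\cI W^{(\ell)}$ to the corresponding eigenspace.
\end{lem}

\begin{proof}
The range of $\cI$ is a subspace of $H^1(TM)$ in which nodal interpolation approximates $H^2$ fields with $H^1$ error $\tO(h)$. By standard Galerkin theory \cite{BO}, the Galerkin eigenvalues and eigenspaces of $\Delta+V$ in this subspace are accurate to $\tO(h)$.

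The form $Q(W)=\fa(\cI W)+\int(V+1)|\cI W|^2$ is uniformly equivalent to $\|W\|_1^2$. Hence the quotients $b/(A+b)$ and $\|W\|_0^2/Q(W)$ differ by $O(\eta)$, and the max--min principle gives the eigenvalue bound. In particular, $\|W^{(\ell)}\|_1=O(1)$. By polarization, $W^{(\ell)}$ solves the Galerkin eigenvalue equation with residual $O(\eta)$ in the dual norm of $Q$. Expanding it in the Galerkin eigenbasis and using the gap to the other distinct eigenvalues of $\Delta+V$ gives the eigenvector bound.
\end{proof}

\subsection{Main results}

The first theorem locates the threshold for the eigenvalues.

\begin{theo}\label{thm:general}
Suppose that $\sigma\le N^{-3/4-\varepsilon}$ and $\sigma N/k\to\Lambda\in[0,\infty]$. The following limits hold in probability.
\begin{enumerate}
\item[(a)] If $\Lambda<\infty$, then $\hl_\ell$ converges to the $\ell$th eigenvalue of
\[
\Delta+(1+\theta)\frac{144\pi^2}{25}\Lambda^2f^2,
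\]
and the $H^1$ distance from $\cI W^{(\ell)}$ to the corresponding eigenspace tends to zero.
\item[(b)] If $\Lambda=\infty$, then $\hl_\ell/\min V_N\to1$, and the $L^2$ mass of $\cI W^{(\ell)}$ outside any neighborhood of the set of minimizers of $f$ tends to zero.
\end{enumerate}
In particular, $\hl_\ell\to\lambda_\ell$ if and only if $\Lambda=0$.
\end{theo}

\begin{proof}
In case (a), $V_N$ converges uniformly to the stated potential by \eqref{V}. Proposition~\ref{forms} and Lemma~\ref{compare} apply.

In case (b), test with interpolants of an $\ell$-dimensional space of smooth fields supported near a minimizer of $f$. This gives $\hl_\ell\le(1+o(1))\min V_N$. For $W=W^{(\ell)}$, Lemma~\ref{row} and \eqref{norms} give $\|W\|_0=\tO(1)$, and then \eqref{aform} gives $\|W\|_1=\tO(\delta/h)$. By \eqref{bform}, $\|W\|_0\to1$. Using \eqref{aform} again, we find $\int V_N|\cI W|^2\le\hl_\ell+O(1)$. Both claims now follow from \eqref{V}.
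\end{proof}

Suppose that $f$ is not constant and $0<\Lambda<\infty$. Then the limit operator shares no eigenvector field with $\Delta$. Indeed, $f$ would be constant wherever a common eigenvector field is nonzero, and that set is dense by unique continuation. Uniform sampling behaves differently.

\begin{theo}\label{thm:uniform}
Let $f$ be constant and $\sigma\le N^{-3/4-\varepsilon}$. There is a deterministic number
\[
V_N=(1+\theta+o(1))\,\frac{144\pi^2}{25}\Big(\frac{\sigma N}{k\,\mathrm{Vol}(M)}\Big)^2,
\]
independent of $\ell$, such that w.o.p.
\[
\big|\hl_\ell-V_N-\lambda_\ell\big|+\operatorname{dist}_{H^1}\big(\cI W^{(\ell)},\ker(\Delta-\lambda_\ell)\big)=\tO\big(N^{-1/2}+\sigma^2N^{3/2}\big).
\]
\end{theo}

\begin{proof}
The forms $a$ and $a-V_Nb$ have the same eigenvectors relative to $b$. Apply Lemma~\ref{compare} to $A=a-V_Nb$ with $V=0$ and $\eta=\tO(\beta)$.
\end{proof}

For example, let $\sigma=N^{-7/8}$. Up to logarithms, each eigenvalue then has an error of order $N^{1/4}$. Nevertheless, the eigenvector fields and the gaps $\hl_\ell-\hl_1$ converge at the rate $\tO(N^{-1/4})$. For $\sigma=0$, the theorem gives the rate of \cite{PH} for both operators, with estimated tangent planes and without a gap condition.

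It is suggested in \cite{PH} that noise below the discretization error is harmless. If that error is understood as $N^{-1/2}$, then Theorem~\ref{thm:general} shows that the admissible noise is much smaller.

\subsection{Removing the potential}

For the scalar Laplacian, the diagonal in \cite{LLZ} is chosen so that each row annihilates constants. No such adjustment is made in \cite[Remark 2]{PH}, since a 1-Laplacian need not have a kernel. A local version of it is still available.

Let $n_j$ be the unit normal of $\widehat T_j$, oriented in row $i$ so that $\la n_i,n_j\ra>0$. Let
\[
O_{ji}v=v-\frac{\la v,n_j\ra}{1+\la n_i,n_j\ra}(n_i+n_j),\qquad v\in\widehat T_i,
\]
be the smallest rotation from $\widehat T_i$ to $\widehat T_j$. This is the transport used in \cite{SW12}. Let $\widehat\kappa_i=\frac16\sum\det(n_i,n_j,n_l)$, where the sum runs over the triangles $[i,j,l]$ of the first ring, oriented counterclockwise about $n_i$. With $\mathbf S^0_{ij}$ denoting the Bochner blocks, define
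\[
a^\sharp(W)=\sum_{i,j}\mathbf S^0_{ij}\big(\hW_i,\hW_j-O_{ji}\hW_i\big)+\theta\sum_i\widehat\kappa_i|\hW_i|^2 .
\]
This changes only the diagonal blocks of the Bochner matrix, and it uses only observed quantities.

\begin{theo}\label{thm:fix}
For every smooth positive $f$ and $\sigma\le N^{-3/4-\varepsilon}$, w.o.p.\ the $\ell$th eigenvalue and eigenvector field of $a^\sharp$ relative to $b$ approximate those of $\Delta$ with error $\tO(N^{-1/2}+\sigma^2N^{3/2})$. The eigenvector error is measured as in Theorem~\ref{thm:uniform}.
\end{theo}

\begin{proof}
In Lemma~\ref{row}, only the row potential changes. It suffices to show that the new potential $U_i^\sharp$ has size $\tO(\delta^2)$ and density $\theta\kappa I-H^2+\tO(\beta+\beta^2)$. Proposition~\ref{forms} then holds with $V_N$ replaced by zero, and Lemma~\ref{compare} applies.

Let $w_i=w$, and suppose first that $d_i=0$. By \eqref{What}, $\widehat T_j$ has slope $Hy_j+t_j+\tO(h^2+\delta^3)$. The horizontal part of $O_{ji}\hW_i$ is therefore
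\[
w-\tfrac12(s_j+\bar t_j-\bar t_i)(Hy_j+t_j+t_i)+\tO(\cE).
\]
By \eqref{What} again, the parameter $w_j'$ of this vector is obtained by adding $\bar t_jHy_j$. Thus $w-w_j'=\tO(\delta^2)$ and
\[
\la w,w-w_j'\ra=\tfrac12\big(s_j^2+\bar t_j^{\,2}-\bar t_i^{\,2}\big)+\tO(\cE).
\]
The bound $w-w'_j=\tO(\delta^2)$ also holds at degenerate nodes. Let $t$ be the piecewise linear interpolant of the $t_j$. Then \eqref{entries} gives
\[
\la U_i^\sharp w,w\ra=-\frac12\sum_jc_j\big(s_j^2+\bar t_j^{\,2}-\bar t_i^{\,2}\big)+\theta\int e_i\det(H+Dt)+\tO(\cE+\delta^2d_i).
\]

Pass to the planar model of Lemma~\ref{density}, with $H$ fixed. There the $t_j$ are stationary. We set them to zero at nodes that are not good, which changes the expectation negligibly. By \eqref{palm}, the terms $s_j^2$ contribute the density $-|Hw|^2$. The terms $c_j(\bar t_j^{\,2}-\bar t_i^{\,2})$ are antisymmetric in $i$ and $j$, so they have mean zero by stationarity. Finally, $Dt$ and $\det Dt$ are derivatives of integrable stationary fields, so they also have mean zero. The last term therefore has density $\theta\det H$, up to the permitted error.
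\end{proof}

\section{Localization Above the Second Threshold}\label{sec:loc}

We now show that the exponent $3/4$ in Theorem~\ref{thm:uniform} cannot be improved. The idea is that a ground state can occupy two separated regions only if their local ground energies nearly agree, and that these energies fluctuate too much for this to happen. In this section $f$ is constant and
\begin{equation}\label{window}
N^{-3/4+\varepsilon}\le\sigma\le N^{-5/8-\varepsilon}.
\end{equation}
Then $\beta\ge1$, and $V_N$ equals $\delta^2/h^2$ up to logarithmic factors. In particular, $\beta^2=\tO(\delta^2)V_N$.

\subsection{Fluctuations of local ground energies}

For a fixed nonempty open set $\Omega\subset M$, let $\lambda(\Omega)$ be the minimum of $a/b$ over fields supported on the nodes in $\Omega$. We set $\lambda(\Omega)=0$ if there are no such nodes or if one of them is not good. This variable depends only on the marked process within distance $R$ of $\Omega$.

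\begin{lem}\label{anti}
Under \eqref{window}, $\lambda(\Omega)=V_N+\tO(\beta^2)$ w.o.p., and
\[
\sup_{u\in\BR}\BP\big(|\lambda(\Omega)-u|\le N^{\varepsilon/2}\big)\to0 .
\]
\end{lem}

\begin{proof}
Let $W$ be a minimizer with $b(W)=1$, so that $\|W\|_0=\tO(1)$. Testing Proposition~\ref{forms} with a fixed smooth field supported in $\Omega$ gives $\lambda(\Omega)\le V_N+\tO(\beta^2)$. Applying the proposition to $W$ then gives, w.o.p.,
\begin{equation}\label{apriori}
\|W\|_1=\tO(\beta),\qquad\|W\|_0=1+o(1),\qquad\lambda(\Omega)=V_N+\tO(\beta^2).
\end{equation}

Select each point independently with probability $p=N^{-1/2-\varepsilon}$. Replace the mark of each selected point by an independent mark conditioned on $|\xi|<1$. The conditioned law has mean zero and variance $1-c_0$ for some $c_0>0$. The new marks are i.i.d., and their density relative to the old law is $1+O(p)$. The $\chi^2$ distance between the laws of the two marked processes is therefore $e^{O(Np^2)}-1\to0$. Denote the new quantities by primes. We claim that, with probability tending to one,
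\begin{equation}\label{drop}
\lambda'(\Omega)\le\lambda(\Omega)-\tfrac12c_0\,pV_N .
\end{equation}

Condition on the original data, which fixes $W$. The weights $c_{ij}$ do not change. A row changes only if a point within distance $R$ is selected, and this has probability $\tO(p)$. We estimate the three resulting changes.

\emph{Remainders.} By Lemma~\ref{row}, \eqref{norms} and \eqref{apriori}, the conditional mean of $\sum_i|\mathcal R_i'(W)-\mathcal R_i(W)|$ is $\tO(p\beta^2)=o(pV_N)$.

\emph{Mass.} In a changed row, $B_i'-B_i=\tO(h^2)(\delta^2+d_i)$. Lemmas~\ref{density} and \ref{average} give $h^2\sum_id_i|W_i|^2=\tO(\delta^2+h\beta)=\tO(\delta^2)$. Hence $|b'(W)-b(W)|$ has conditional mean $\tO(p\delta^2)=o(p)$.

\emph{Potential.} Let $D_i=U_i'-U_i$, and let $\overline D_i$ be its conditional mean. This is a score of size $\tO(p\delta^2)$. Subtract the expansions of Lemma~\ref{potential} for the two sets of marks. Their errors cancel unless a nearby point is selected, and the variance of the marks drops by $c_0p$. Thus
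\[
\BE_\xi\overline D_i=-c_0p\,\sigma^2G_i+\tO(p)(\cE+\delta^2d_i).
\]
Lemmas~\ref{density} and \ref{average} now give, w.o.p.,
\[
\sum_i\la\overline D_iW_i,W_i\ra=-c_0pV_N\|W\|_0^2+\tO(p\beta^2)=-(c_0+o(1))\,pV_N .
\]
Conditionally, each $D_i$ is independent of all but $\tO(1)$ others. By scaling and Ladyzhenskaya's inequality, $h^2\sum_i|W_i|^4=\tO(\|W\|_0^2\|W\|_1^2)=\tO(\beta^2)$. The conditional variance of $\sum_i\la D_iW_i,W_i\ra$ is therefore at most
\[
\tO(p\delta^4)\sum_i|W_i|^4=\tO\big(p\delta^4\beta^2/h^2\big)=\tO(\delta^4/p)\,(pV_N)^2 .
\]
By \eqref{window}, $\delta^4/p=O(N^{-3\varepsilon})$.

The Markov and Chebyshev inequalities show that, in probability,
\[
a'(W)-\lambda(\Omega)b'(W)=-(c_0+o(1))\,pV_N,\qquad b'(W)\to1 .
\]
This proves \eqref{drop}. Since the two laws are close in total variation, uniformly in $u$,
\[
\BP\big(\lambda(\Omega)\le u+\tfrac12c_0pV_N\big)\le\BP\big(\lambda'(\Omega)\le u\big)+o(1)\le\BP\big(\lambda(\Omega)\le u\big)+o(1).
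\]
By \eqref{window}, $pV_N\ge N^\varepsilon(\log N)^{-C}$, and the lemma follows.
\end{proof}

\subsection{Failure of eigenvector convergence}

\begin{theo}\label{thm:loc}
Let $f$ be constant and assume \eqref{window}. Then $\hl_1/V_N\to1$ in probability. For all $\varrho,\eta\in(0,1)$, with probability tending to one there is a ball $\mathcal B\subset M$ of radius $\varrho$ such that
\[
\sum_{x_i\in\mathcal B}\la B_iW^{(1)}_i,W^{(1)}_i\ra\ge1-\eta .
\]
Consequently, $W^{(1)}$ is asymptotically $b$-orthogonal to every fixed continuous vector field, including the true first eigenvector fields.
\end{theo}

\begin{proof}
The first claim is Lemma~\ref{anti} with $\Omega=M$. Write $W=W^{(1)}$, and let $\chi$ be a fixed smooth function supported in an open set $\Omega$. The mass matrix is block diagonal, so testing the eigenvalue equation with $\chi^2W$ gives the IMS identity
\[
a(\chi W)-\hl_1b(\chi W)=-\frac12\sum_{i,j}\big(\chi(x_i)-\chi(x_j)\big)^2\,\mathbf S_{ij}(\hW_i,\hW_j)=\tO(1).
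\]
Hence $0\le(\lambda(\Omega)-\hl_1)\,b(\chi W)\le\tO(1)$.

Cover $M$ by a fixed number $n$ of balls of radius $\varrho/10$. Call a ball \emph{heavy} if it carries $b$-mass at least $\eta/n$. At least one ball is heavy. If $\Omega$ is the double of a heavy ball, a cutoff equal to one on that ball gives $\lambda(\Omega)=\hl_1+\tO(1)$.

If two doubled balls have disjoint closures, their ground energies are independent for large $N$. By Lemma~\ref{anti}, the probability that both balls are heavy tends to zero. So, with probability tending to one, all heavy balls lie in one ball of radius $\varrho$. The other balls carry total mass at most $\eta$.

Finally, by \eqref{bform}, a fixed continuous field has $b$-norm $O(1)$ on $M$ and $O(\varrho)$ on any ball of radius $\varrho$. By the Cauchy--Schwarz inequality, its inner product with $W$ is $O(\varrho+\sqrt\eta)$. Both parameters are arbitrary.
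\end{proof}

\section{Summary}

On noisy samples of a surface, the local curved mesh method approximates $\Delta+V_N$, with $V_N$ given by \eqref{V}. Its eigenvalues tolerate noise only up to order $k/N$. Under uniform sampling, its eigenvector fields and spectral gaps tolerate noise up to the sharp exponent $N^{-3/4}$. This additional robustness disappears when the density varies. The diagonal correction of Theorem~\ref{thm:fix} restores it for every density and extends it to the eigenvalues.

The results are asymptotic, and the comparison with the experiments of \cite{PH} is qualitative. They concern surfaces in $\BR^3$, normal noise and samples without near-duplicates. They also concern the least-squares transfer of tangent vectors; the shortcut described in \cite[Appendix A]{PH} has a different row potential, which we have not analyzed.

We have not treated $\sigma\ge N^{-5/8}$ or the critical window around $N^{-3/4}$. In that window the fluctuations of the row potential have the scaling of white noise. It is natural to ask whether the recentered operator then converges to a vector-valued version of the continuous Anderson Hamiltonian on a surface \cite{Mo}.

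\appendix
\section{Computations for the Local Charts}\label{app:charts}

\begin{proof}[Proof of Lemma~\ref{charts}]
We use $\sigma\le\delta h$ and $\delta(h^2+\delta^3)\le\cE$ throughout. Since $\nu(x_j)=(-Hy_j,1)+\tO(h^2)$, the observed points are
\[
\tilde x_j-x_i=\big(y_j+\tO(\delta h^2),\,z_j\big),\qquad z_j=\tfrac12\la Hy_j,y_j\ra+\sigma\xi_j+\tO(h^3)=\tO(\delta h).
\]

\emph{Tangent planes.} The normalized covariance matrix of $K(i)$ has horizontal block $\Sigma=\frac{r^2}{4}(I+O(\omega))$, mixed block $c=\tO(\delta h^2)$ and vertical entry $\tO(\delta^2h^2)$. Its smallest eigenvalue $\mu$ is therefore $\tO(\delta^2h^2)$. The corresponding eigenvector is $(-t,1)$, where
\[
t=(\Sigma-\mu I)^{-1}c=\Sigma^{-1}c+\tO(\delta^3)=t_i+\tO(h^2+\delta^3).
\]
The same calculation applies to $\widehat T_j$ as a graph over $T_{x_j}M$. Projection from that plane to $T_{x_i}M$ distorts lengths by a factor $1+\tO(h^2)$, and the shape operators differ by $\tO(h)$. Hence
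\[
\hW_j=W_j+\big(\bar t_j+\tO(h^2+\delta^3)\big)\nu(x_j),\qquad W_j=\big(w,\,s_j+\tO(h^2)\big).
\]
This gives \eqref{What}.

\emph{Charts.} Let $(u,\zeta)$ be a vector with $u=\tO(1)$ and $\zeta=\tO(\delta)$. Its coordinates relative to the plane of slope $t$ are
\begin{equation}\label{rot}
\big(u+\zeta t-\tfrac12\la t,u\ra t+\tO(\delta^4),\ \ \zeta-\la t,u\ra+\tO(\delta^3)\big).
\end{equation}
Applying this to $(\tilde x_j-\tilde x_i)/h$ gives
\[
v_j=y_j+\tO(\delta^2h),\qquad\zeta_j=\tfrac12\la Hy_j,y_j\ra-\la t_i,y_j\ra+\sigma(\xi_j-\xi_i)+\tO(h^3+\delta^3h).
\]
The fit \eqref{gmls} is linear in the heights, reproduces quadratics and is well conditioned after scaling by $1/r$. Moving its nodes from $v_j$ to $y_j$ changes it by $\tO(\delta^3h)$. On $|y|\le2r$, we thus have
\[
p_i(y)=\tfrac12\la Hy,y\ra-\la t_i,y\ra+\sigma(\varphi(y)-\xi_i)+\tO(h^3+\delta^3h).
\]
The error is a quadratic polynomial, so differentiation gives \eqref{gradp}.

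\emph{Coefficients.} By \eqref{What} and \eqref{rot}, the coordinates of $\hW_j$ relative to $\widehat T_i$ are
\[
u=w-\bar t_jHy_j+\big(s_j+\bar t_j-\tfrac12\bar t_i\big)t_i+\tO(\cE),\qquad\zeta=s_j+\bar t_j-\bar t_i+\tO(h^2+\delta^3).
\]
With $g=\nabla p_i(v_j)$, the least-squares coefficient is
\[
u_j=(I+gg^\top)^{-1}(u+\zeta g)=u+(\zeta-\la g,u\ra)g+\tO(\delta^4).
\]
By \eqref{gradp}, $\zeta-\la g,u\ra=\bar t_j-\sigma\gamma_j+\tO(h^2+\delta^3)$. Substitution gives \eqref{uj}.
\end{proof}

\section{Proofs of Technical Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{good}]
For a fixed $x$ and a fixed square, the count has mean $(1+O(\log^{-2}N))\,\omega^2k/\pi$. Divide the square into cells of side comparable to $q$, each of which holds at most one point of $Y_x$. The cells split into a bounded number of classes, within each of which the counts are independent. By Bernstein's inequality, a relative deviation of $\omega/4$ has probability at most $C\exp(-c\omega^4k)\le C\exp(-c(\log N)^{8/5})$. Apply this to slightly enlarged and slightly shrunken squares, over a net of base points and squares of polynomial cardinality, and take a union bound. Adding one point changes each count by $O(1)$.
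\end{proof}

\begin{proof}[Proof of Lemma~\ref{fan}]
Let $\mathcal V$ be the Voronoi cell of $0$, and let $h_{\mathcal V}$ be its support function on the unit circle. For a direction $u$ in the sector of a fan triangle $T$ with circumcenter $o_T$, set $h_{\rm fan}(u)=\la o_T,u\ra$.

The two edges of $T$ at $0$ give $h_{\mathcal V}\le h_{\rm fan}\le\varrho$ in that sector. The hypothesis on powers gives $o_T\in(1+\eta/q^2)\mathcal V$. Hence $|h_{\rm fan}-h_{\mathcal V}|\le\varrho\eta/q^2$.

As distributions in the polar angle, $h_{\rm fan}''+h_{\rm fan}$ and $h_{\mathcal V}''+h_{\mathcal V}$ are sums of point masses. The mass in the direction of $y$ is $|y|$ times the fan weight, or the Delaunay weight, of the edge $[0,y]$.

These directions are well separated. Let $y\ne y'$ be fan vertices or Voronoi neighbors with $|y|\le|y'|$, and let $\phi$ be the angle between them. There is a circle through $0$ and $y'$, of radius at most $\varrho$, with respect to which $y$ has power at least $-\eta$. This power is also at most
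\[
-|y|(|y'|-|y|)+2\varrho|y|\phi\le-|y|(q-4\varrho\phi).
\]
Since $\eta<q^2/2$, we must have $\phi>q/(8\varrho)$. We can therefore isolate one direction by a bump function $\psi$ of height one with $\int|\psi''+\psi|\le C\varrho/q$. Testing both distributions with $\psi$ and dividing by $|y|\ge q$ proves the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{average}]
Regard $Z_i$ as a $3\times3$ matrix, fix one entry, and let $\mu=\sum_iZ_i\delta_{x_i}-[Z]\,d\mathrm{Vol}$. Let $\psi$ be a deterministic function, bounded by one and supported in a ball of radius $\ell\ge h$. Then $\mu(\psi)$ is a sum of $O(\ell^2/h^2)$ centered contributions from cells of size $R$. Each is $\tO(z)$ because $X$ is $q$-separated, and they split into boundedly many independent families. Hoeffding's inequality gives, w.o.p.,
\begin{equation}\label{hoef}
|\mu(\psi)|\le\tO(z\ell/h).
\end{equation}

For $\ell=h,2h,4h,\dots$, up to a small fixed scale, choose a partition of unity $\{\psi^\ell_a\}$ subordinate to balls of radius $\ell$ with bounded overlap. W.o.p., \eqref{hoef} holds for all $\psi_a^\ell$ and all products $\psi^\ell_a\psi^{2\ell}_{a'}$. For a function $\phi$, let $\phi^\ell_a$ be its mean over the $a$th ball, and set $\Pi_\ell\phi=\sum_a\phi_a^\ell\psi_a^\ell$. Then
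\[
\Pi_\ell\phi-\Pi_{2\ell}\phi=\sum_{a,a'}(\phi_a^\ell-\phi_{a'}^{2\ell})\,\psi^\ell_a\psi^{2\ell}_{a'} .
\]
By Poincar\'e's inequality, each coefficient that occurs is at most $C\ell^{-1}\int|\nabla\phi|$, where the integral is over a ball of radius $C\ell$. Each of the $O(\log N)$ scales thus contributes $\tO(z/h)\|\nabla\phi\|_{L^1}$ to $\mu(\phi)$. The coarsest average contributes $\tO(z/h)\|\phi\|_{L^1}$.

Suppose now that $\phi$ is piecewise linear on the reference mesh. Its oscillation on a ball of radius $Ch$ is at most $\tO(h^{-1})\int|\nabla\phi|$, with the integral taken over the concentric ball of radius $R$. Hence $\mu(\phi-\Pi_h\phi)=\tO(z/h)\|\nabla\phi\|_{L^1}$. Altogether,
\[
|\mu(\phi)|\le\tO(z/h)\|\phi\|_{W^{1,1}} .
\]
Apply this entrywise to the interpolant $\phi$ of the matrices $W_iW_i^\top$. By \eqref{norms} and the Cauchy--Schwarz inequality,
\[
\|\phi\|_{W^{1,1}}+h^{-1}\|\phi-W_hW_h^\top\|_{L^1}=\tO(1)\|W\|_0\|W\|_1 .
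\]
Since $[Z]=O(z/h^2)$ and $[Z]$ acts only on tangential components, the lemma follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AA} D.~Ageev and Y.~Aizenbud. Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds. arXiv:2611.23573, 2026.

\bibitem{ACDL} N.~Amenta, S.~Choi, T.~K. Dey and N.~Leekha. A simple algorithm for homeomorphic surface reconstruction. \emph{Internat. J. Comput. Geom. Appl.} 12, 2002.

\bibitem{AKM} S.~Armstrong, T.~Kuusi and J.-C. Mourrat. \emph{Quantitative Stochastic Homogenization and Large-Scale Regularity}. Springer, 2019.

\bibitem{AV} S.~Armstrong and R.~Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv:2312.08149, 2023.

\bibitem{BO} I.~Babu\v{s}ka and J.~Osborn. Eigenvalue problems. In \emph{Handbook of Numerical Analysis}, vol.~II. North-Holland, 1991.

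\bibitem{Ch} S.~Chatterjee. A general method for lower bounds on fluctuations of random variables. \emph{Ann. Probab.} 47, 2019.

\bibitem{CDS} S.-W. Cheng, T.~K. Dey and J.~R. Shewchuk. \emph{Delaunay Mesh Generation}. CRC Press, 2012.

\bibitem{CFKS} H.~L. Cycon, R.~G. Froese, W.~Kirsch and B.~Simon. \emph{Schr\"odinger Operators}. Springer, 1987.

\bibitem{EW} N.~El Karoui and H.-T. Wu. Graph connection Laplacian methods can be made robust to noise. \emph{Ann. Statist.} 44, 2016.

\bibitem{HLL} P.~Hansbo, M.~G. Larson and K.~Larsson. Analysis of finite element methods for vector Laplacians on surfaces. \emph{IMA J. Numer. Anal.} 40, 2020.

\bibitem{LLZ} R.~Lai, J.~Liang and H.~Zhao. A local mesh method for solving PDEs on point clouds. \emph{Inverse Probl. Imaging} 7, 2013.

\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

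\bibitem{Le} H.~V. L\^e. Empirical Hodge Laplacians: spectral convergence and harmonic forms from point clouds. arXiv:2605.22265, 2026.

\bibitem{LZ} J.~Liang and H.~Zhao. Solving partial differential equations on point clouds. \emph{SIAM J. Sci. Comput.} 35, 2013.

\bibitem{Mo} A.~Mouzard. Weyl law for the Anderson Hamiltonian on a two-dimensional manifold. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 58, 2022.

\bibitem{PH} J.~W. Peoples and J.~Harlim. A higher order local mesh method for approximating 1-Laplacians on unknown manifolds. arXiv:2405.15735, 2024.

\bibitem{SW12} A.~Singer and H.-T. Wu. Vector diffusion maps and the connection Laplacian. \emph{Comm. Pure Appl. Math.} 65, 2012.

\bibitem{SW17} A.~Singer and H.-T. Wu. Spectral convergence of the connection Laplacian from random samples. \emph{Inf. Inference} 6, 2017.

\end{thebibliography}

\end{document}
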